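# A Short Proof of the Consistency of Robust Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the consistency theorem of Camponovo, Scaillet and Trojani (2012) for robust subsampling. The setting is theirs: iid data, an M-estimator with a bounded influence function (which we take to be nonzero), their high-level assumptions, and block sizes with $m\to\infty$ and $m/n\to0$. Given the data, the estimated scores form a finite population with total zero, and a one-step recursion yields the limit law of a sum drawn from it. No U-statistic is used, and the scores of a subsample are never expanded around the true parameter. The same recursion gives consistency for MM-estimators in linear regression, under a local domination condition that the original statement does not list.

**Keywords:** Subsampling, M-estimators, sampling without replacement, robustness.

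**JEL:** C12, C13, C15.

## 1 Introduction

Subsampling (Politis and Romano, 1994) estimates the law of a statistic from its values on blocks of $m$ out of $n$ observations. Extending the bootstrap analysis of Singh (1998), Camponovo, Scaillet and Trojani (2012), henceforth CST, show that a few outliers can destroy a subsampling quantile even if the statistic is robust. Their remedy is robust subsampling, in which the estimator is computed once and only its bounded scores are resampled. The breakdown formula that motivates the method is a direct count, which we recall but do not claim to simplify. Our subject is the theorem that justifies the method: its consistency for M-estimators (CST, Theorem 10), together with the version for regression (CST, Theorem 13).

CST deduce the first of these results from Theorem 1 of Hong and Scaillet (2006). For the second, they linearize a fixed-point system and refer to the U-statistic argument of Politis, Romano and Wolf (1999, Theorem 2.2.1). Carried out in full, that argument has three parts. One finds the limit law of a block evaluated at the true parameter. One shows that the average over all blocks concentrates. Finally, one shows that inserting the estimated parameter in the blocks causes an error that is negligible even after multiplication by $\sqrt m$.

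We avoid all three parts by keeping the data and the estimate fixed. The estimating equation says that the estimated scores add up to zero, so it suffices to understand a sum drawn without replacement from a centered list of numbers.

An example shows why this is easy. Suppose that half of the scores equal $1$ and half equal $-1$. If the first $k$ draws have sum $S_k$, the next draw has mean $-S_k/(n-k)$, which is of order $\sqrt k/n$. Adding $m$ such terms and dividing by $\sqrt m$ leaves an effect of order $m/n$. The sum should therefore behave as if the draws were independent, even when the two sampling schemes are easy to tell apart. For $n=200$ and $m=20$, a sample drawn with replacement repeats an index with probability about 63%. Yet by inequality (8) below, the characteristic functions of the two normalized sums differ at $\xi$ by at most $|\xi|/9$.

The ingredients have a history. The central limit theorem for finite populations is due to Erdős and Rényi (1959) and Hájek (1960), and Wu (1990) applies it to the jackknife histogram. Resampling estimated scores with replacement is the idea behind Hu and Kalbfleisch (2000) and Salibian-Barrera and Zamar (2002). The closest antecedent of our calculation is Bobkov (2004, Proposition 4.1 and Section 5), who compares the same two characteristic functions. His bound is uniform in $\xi$ and has a considerably longer proof. We need only a fixed $\xi$, for which the telescoping device familiar from martingale limit theorems suffices. Our contribution is to reduce the theorem of CST to this calculation.

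Section 2.1 states two lemmas, and Section 2.2 the consistency theorem. Section 2.3 treats regression, and Section 2.4 recalls the breakdown formula. Section 3 concludes. All proofs are in the Appendix.

## 2 Sampling Without Replacement and Robust Subsampling

Let $I_1,\dots,I_m$ be drawn uniformly without replacement from $\{1,\dots,n\}$, independently of the data. We write $P^*$ and $E^*$ for probability and expectation over these draws, and $\Rightarrow$ for weak convergence. In Sections 2.1–2.3, the block size $m=m(n)<n$ satisfies
$$m\to\infty,\qquad m/n\to0. \tag{1}$$

### 2.1 Two Lemmas

The first lemma involves no statistical model. Its only randomness is that of the draws.

**Lemma 1** *Assume (1). For each $n$, let $a_1,\dots,a_n\in\mathbb R^r$ be nonrandom vectors, which may depend on $n$, with $\sum_i a_i=0$. Suppose that*
$$\frac1n\sum_{i=1}^n a_ia_i'\to\Omega,\qquad \lambda_n:=\frac1n\sum_{i=1}^n|a_i|^2\min\Big(1,\frac{|a_i|}{\sqrt m}\Big)\to0. \tag{2}$$
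*Then $W^*:=m^{-1/2}\sum_{j=1}^m a_{I_j}\Rightarrow N(0,\Omega)$. The same holds with all limits taken along a subsequence.*

The condition on $\lambda_n$ is automatic for uniformly bounded vectors. To check the other condition we use a textbook form of the law of large numbers; see, e.g., Newey and McFadden (1994, Lemma 4.3). Its proof is included.

**Lemma 2** *Let $Z_1,\dots,Z_k$ be iid with a fixed law, where $k=k(n)\to\infty$. Let $h(z,\theta)$ be a Borel function that is continuous at $\theta_\star$ for almost every $z$, and dominated near $\theta_\star$ by an integrable function of $z$. Then, for any nonnegative random variables $\delta_n=o_P(1)$,*
$$\sup_{|\theta-\theta_\star|\le\delta_n}\Big|\frac1k\sum_{i=1}^k h(Z_i,\theta)-E[h(Z_1,\theta_\star)]\Big|=o_P(1).$$

### 2.2 Robust Subsampling for M-Estimators

Let $X_1,X_2,\dots$ be iid, let $f$ be an $\mathbb R^d$-valued Borel function, and let $\hat\theta_n\in\mathbb R^d$ solve $\psi_n(\hat\theta_n)=0$, where
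$$\psi_n(\theta)=\frac1n\sum_{i=1}^n f(X_i,\theta),\qquad \psi^*_{n,m}(\theta)=\frac1m\sum_{j=1}^m f(X_{I_j},\theta).$$
Both functions are averages, as in equation (24) of CST. Given constants $\tau_n>0$, the robust subsampling distribution is
$$L^R_{n,m}(x)=P^*\Big[\tau_m\big(-\nabla\psi_n(\hat\theta_n)\big)^{-1}\psi^*_{n,m}(\hat\theta_n)\le x\Big], \tag{3}$$
where vector inequalities are read coordinatewise.

CST work throughout with M-estimators that have a bounded influence function. We spell out this standing condition as (A0), so that the influence function is $D^{-1}f(\cdot,\theta_\star)$. Assumptions (A1)–(A4) are theirs.

**(A0)** The function $f$ is bounded, and $f(X_1,\cdot)$ is almost surely differentiable at $\theta_\star$. The matrix $D=-E[\nabla f(X_1,\theta_\star)]$ exists and is nonsingular, and $\Omega=E[f(X_1,\theta_\star)f(X_1,\theta_\star)']\neq0$.

**(A1)** $\hat\theta_n=\theta_\star+O_P(1/\tau_n)$.

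**(A2)** $(-\nabla\psi_n(\hat\theta_n))^{-1}=(-\nabla\psi_n(\theta_\star))^{-1}+o_P(1)$.

**(A3)** $\tau_n(\hat\theta_n-\theta_\star)=\tau_n(-\nabla\psi_n(\theta_\star))^{-1}\psi_n(\theta_\star)+o_P(1)$.

**(A4)** $\tau_n(\hat\theta_n-\theta_\star)$ converges weakly to a law with distribution function $J$.

The matrix $\Omega$ may be singular. The requirement $\Omega\ne0$ excludes only a score that vanishes almost surely, and it is not used when $\tau_n=\sqrt n$.

**Theorem 3** *Assume (A0)–(A4), (1), and $\tau_m/\tau_n\to0$. Then:*

1. *$L^R_{n,m}(x)\to J(x)$ in probability at each continuity point $x$ of $J$.*
2. *For continuous $J$, $\sup_x|L^R_{n,m}(x)-J(x)|\to0$ in probability.*
3. *For $\alpha\in(0,1)$, let $c_{n,m}=\inf\{x:L^R_{n,m}(x)\ge1-\alpha\}$ and $c=\inf\{x:J(x)\ge1-\alpha\}$. If $J$ is continuous at $c$, then $P[\tau_n(\hat\theta_n-\theta_\star)\le c_{n,m}]\to1-\alpha$.*

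*When $d>1$, statement 3 refers to any one coordinate or fixed linear combination.*

Although (A4) allows an arbitrary rate and limit, a Gaussian argument loses no generality. The proof shows that the assumptions force $\tau_n/\sqrt n$ to converge and $J$ to be a centered, possibly degenerate, normal law.

### 2.3 Robust Subsampling for MM-Estimators in Linear Regression

Let $Z_i=(Y_i,X_i')'$ be iid, with $X_i\in\mathbb R^d$. For $\theta=(\beta',\sigma,\tilde\beta')'$, put $u=(y-x'\beta)/\sigma$ and $\tilde u=(y-x'\tilde\beta)/\sigma$. Given loss functions $\rho_0,\rho_1$ and a constant $B>0$, and writing dots for derivatives, define
$$f(z,\theta)=\begin{pmatrix}\dot\rho_1(u)\,x\\ \rho_0(\tilde u)-B\\ \dot\rho_0(\tilde u)\,x\end{pmatrix},\qquad \omega(z,\theta)=\frac{\dot\rho_1(u)}{\sigma u},$$
with $\omega=\ddot\rho_1(0)/\sigma$ when $u=0$. As before, $\psi_n$ is the sample average of $f$.

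Let $\hat\sigma_n(b)$ solve $n^{-1}\sum_i\rho_0((Y_i-X_i'b)/\hat\sigma_n(b))=B$. The S-estimate $\tilde\beta_n$ minimizes this scale, and $\hat\sigma_n=\hat\sigma_n(\tilde\beta_n)$. Together with the MM-estimate $\hat\beta_n$ of Yohai (1987), they form a root $\hat\theta_n$ of $\psi_n$. At $\theta_\star$, set
$$A=E[\omega XX'],\quad C=E[\ddot\rho_1(u)XX'],\quad \ell=E[\ddot\rho_1(u)uX],\quad g=E[\dot\rho_0(\tilde u)\tilde u].$$
Let $A_n,C_n,\ell_n,g_n$ be the corresponding sample averages at $\hat\theta_n$. Let $\omega_i$ and $\tilde u_i$ be the values of $\omega$ and $\tilde u$ at $(Z_i,\hat\theta_n)$.

**Definition 4** *Put $M_n=\hat\sigma_nC_n^{-1}A_n$, $d_n=-BC_n^{-1}\ell_n/g_n$, and*
$$A^*=\frac1m\sum_{j=1}^m\omega_{I_j}X_{I_j}X_{I_j}',\quad \hat\beta^*=(A^*)^{-1}\frac1m\sum_{j=1}^m\omega_{I_j}X_{I_j}Y_{I_j},\quad \hat\sigma^*=\frac{\hat\sigma_n}{mB}\sum_{j=1}^m\rho_0(\tilde u_{I_j}).$$
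*The robust subsampling distribution is*
$$L^R_{n,m}(x)=P^*\big[M_n\sqrt m(\hat\beta^*-\hat\beta_n)+d_n\sqrt m(\hat\sigma^*-\hat\sigma_n)\le x\big], \tag{4}$$
*with any convention when an inverse does not exist.*

These are the quantities used in CST's proof, where $\hat\sigma^*$ is a subsample average and $M_n,d_n$ are blocks of an inverse Jacobian. Two of their displays differ: their (14) has $nB$ in place of $mB$, and their (18) equals $-d_n/\hat\sigma_n$. We treat both as misprints. Our assumptions are the following.

**(B1)** $\hat\theta_n\to\theta_\star$ in probability, with $\sigma_\star>0$.

**(B2)** The functions $\rho_0,\rho_1$ are bounded, even, nondecreasing on $[0,\infty)$, and twice continuously differentiable.

**(B3)** The matrices $A$ and $C$ are nonsingular, and $g\ne0$.

**(B4)** Near $\theta_\star$, the functions $|f|^2$, $|\nabla f|$ and $|\omega||x|^2$ are bounded by an integrable function $F(z)$.

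Assumptions (B1)–(B3) are contained in CST's (A6)–(A8), with the residuals in (A8) standardized as above. Assumption (B4) is not on their list, which requires moments only at the limit point. It supplies the control on a neighborhood that their first-order expansion takes for granted, and we do not prove the regression result without it. It holds whenever $E|X_1|^2<\infty$ and both losses are constant outside a bounded interval.

On the other hand, we need neither their (A5) and (A9) nor third derivatives. In particular, (B2) admits Tukey's biweight loss, whose third derivative has jumps.

**Theorem 5** *Assume (B1)–(B4) and (1). Let $K=\sigma_\star C^{-1}(\mathrm{Id},\,-\ell/g,\,0)$, $\Omega=E[f(Z_1,\theta_\star)f(Z_1,\theta_\star)']$ and $J=N(0,K\Omega K')$. Then $\sqrt n(\hat\beta_n-\beta_\star)\Rightarrow J$, and statements 1–3 of Theorem 3 hold for the distribution (4), with $\sqrt n(\hat\beta_n-\beta_\star)$ in place of $\tau_n(\hat\theta_n-\theta_\star)$.*

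### 2.4 The Breakdown Point Formula

For completeness, we record the count behind Theorem 2 of CST, with its premise written out. The argument is theirs. Fix $n$, $m$ and $t\in(0,1)$. Let $T^*$ be a real statistic of the subsample, and let $Q_t^*=\inf\{x:P^*[T^*\le x]\ge t\}$.

**Proposition 6** *Let $np$ observations diverge in such a way that $T^*\to+\infty$ on the subsamples containing at least $mb$ of them, while $T^*$ stays bounded above on the others. Then $Q_t^*\to+\infty$ if and only if $P[X(n,m,p)<mb]<t$, where $X(n,m,p)$ is hypergeometric with parameters $n$, $np$ and $m$.*

The premise is the sense in which CST use the breakdown point $b$ of the statistic. Their formula selects the smallest $p\in[1/n,b]$ with $np\in\mathbb N$ that satisfies the inequality.

## 3 Concluding Remarks

For iid data, bounded scores, $m\to\infty$ and $m/n\to0$, the limit of the robust subsampling distribution is determined by the limits of two matrices: the empirical covariance of the scores and the inverse Jacobian. Neither matrix has to converge at any particular rate, which is why the proof is short. The argument relies on subsamples being uniformly chosen subsets, so it does not cover the blocks of consecutive observations used for time series.

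## Appendix: Proofs

**Proof of Lemma 1.** Fix $\xi\in\mathbb R^r$ and put
$$z_i=\exp(\mathrm i\,\xi'a_i/\sqrt m),\qquad \mu=\frac1n\sum_i z_i,\qquad s^2=\frac1n\sum_i(\xi'a_i)^2.$$
For $0\le k\le m$, let $S_k=\sum_{j\le k}(z_{I_j}-\mu)$ and $\varphi_k=E^*[z_{I_1}\cdots z_{I_k}]$. Thus $\varphi_0=1$ and $\varphi_m=E^*[\exp(\mathrm i\,\xi'W^*)]$.

A single draw has variance
$$v=\frac1n\sum_i|z_i-\mu|^2\le\frac1n\sum_i|z_i-1|^2\le \frac{s^2}{m}. \tag{5}$$
Since $\sum_i(z_i-\mu)=0$, two distinct draws have covariance $-v/(n-1)\le0$. Hence
$$E^*|S_k|^2\le kv\le s^2. \tag{6}$$
Given the first $k<m$ draws, $z_{I_{k+1}}$ has mean $\mu-S_k/(n-k)$. Since $|z_i|=1$, it follows that
$$|\varphi_{k+1}-\mu\varphi_k|\le\frac{E^*|S_k|}{n-k}\le\frac{s}{n-m}. \tag{7}$$
Iterating (7) and using $|\mu|\le1$, we get
$$|\varphi_m-\mu^m|\le\frac{s\,m}{n-m}. \tag{8}$$
The right side tends to zero, because $s^2\to\xi'\Omega\xi$ and $m/n\to0$.

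Finally, $\sum_ia_i=0$ and the bound $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le y^2\min(1,|y|)$ give $\mu=1-s^2/(2m)+O(\lambda_n/m)$. Therefore $\mu^m\to\exp(-\xi'\Omega\xi/2)$, and Lévy's continuity theorem applies. ■

**Proof of Lemma 2.** Let $h_\delta(z)=\sup_{|\theta-\theta_\star|\le\delta}|h(z,\theta)-h(z,\theta_\star)|$, which is measurable for the completed law of $Z_1$. On the event $\{\delta_n\le\delta\}$, the supremum in the lemma is at most
$$\frac1k\sum_i h_\delta(Z_i)+\Big|\frac1k\sum_i h(Z_i,\theta_\star)-E[h(Z_1,\theta_\star)]\Big|.$$
For small fixed $\delta>0$, this tends in probability to $E[h_\delta(Z_1)]$. By dominated convergence, $E[h_\delta(Z_1)]\to0$ as $\delta\downarrow0$. ■

**Proof of Theorem 3.** We first identify $J$. For large $n$ we have $\tau_n>\tau_m$ with $m<n$, so $\inf_n\tau_n>0$ by induction, and then $\tau_m/\tau_n\to0$ forces $\tau_n\to\infty$. By (A1), $\hat\theta_n$ is consistent. Lemma 2 applied to $\psi_n(\hat\theta_n)=0$ gives $E[f(X_1,\theta_\star)]=0$. By the law of large numbers and the central limit theorem,
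$$U_n:=(-\nabla\psi_n(\theta_\star))^{-1}\sqrt n\,\psi_n(\theta_\star)\Rightarrow N(0,V),\qquad V=D^{-1}\Omega(D^{-1})'\ne0.$$
Put $\kappa_n=\tau_n/\sqrt n$. By (A3) and (A4), $\kappa_nU_n\Rightarrow J$. Tightness makes $\kappa_n$ bounded, and each of its limit points $\kappa\geq0$ satisfies $J=N(0,\kappa^2V)$. This determines $\kappa$, so $\kappa_n\to\kappa$.

Now take $a_i=f(X_i,\hat\theta_n)$. These vectors are uniformly bounded and add up to zero. By Lemma 2 and (A2),
$$\frac1n\sum_ia_ia_i'\to\Omega,\qquad G_n:=(-\nabla\psi_n(\hat\theta_n))^{-1}\to D^{-1} \tag{9}$$
in probability. Every subsequence has a further subsequence along which (9) holds almost surely. Fix a realization of the data for which it holds. The statistic in (3) equals $\kappa_mG_nW^*$, so by Lemma 1 its law converges along this subsequence to $N(0,\kappa^2V)=J$.

Weak convergence gives $L^R_{n,m}(x)\to J(x)$ at continuity points. When $J$ is continuous, the convergence is uniform by Pólya's theorem. In statement 3, $J$ is a normal law on the line and is not a point mass, so it is strictly increasing and $c_{n,m}\to c$. Since the initial subsequence was arbitrary, these three limits hold in probability along the full sequence. The first two are statements 1 and 2. The third and Slutsky's lemma give $P[\tau_n(\hat\theta_n-\theta_\star)\le c_{n,m}]\to J(c)=1-\alpha$. ■

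**Proof of Theorem 5.** Take $a_i=f(Z_i,\hat\theta_n)$, so that $\sum_ia_i=0$. The first limit in (2) holds in probability by Lemma 2. So does the second: with probability tending to one,
$$\lambda_n\le \frac1n\sum_iF(Z_i)\min\big(1,\sqrt{F(Z_i)/m}\big),$$
and the mean of the right side tends to zero by dominated convergence.

Split $W^*$ into blocks $W_1^*,W_2^*,W_3^*$ in the same way as $f$. Since $\omega_iX_i(Y_i-X_i'\hat\beta_n)$ is the first block of $a_i$, we have the exact identities
$$\sqrt m(\hat\beta^*-\hat\beta_n)=(A^*)^{-1}W_1^*,\qquad \sqrt m(\hat\sigma^*-\hat\sigma_n)=(\hat\sigma_n/B)\,W_2^*.$$
The statistic in (4) is therefore
$$\hat\sigma_nC_n^{-1}\big(A_n(A^*)^{-1},\ -\ell_n/g_n,\ 0\big)\,W^*. \tag{10}$$

By Lemma 2, $(A_n,C_n,\ell_n,g_n)\to(A,C,\ell,g)$ in probability. Unconditionally, $Z_{I_1},\dots,Z_{I_m}$ is an iid sample, so Lemma 2 also gives $A^*\to A$ in probability. Hence $E^*[\min(1,|A^*-A|)]\to0$ in probability. Pass to a subsequence along which this last limit, (2), (B1) and the convergence of $(A_n,C_n,\ell_n,g_n)$ hold almost surely, and fix the data. The matrix in (10) tends to $K$ in $P^*$-probability, so Lemma 1 shows that (10) converges in law to $J$.

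The last paragraph of the proof of Theorem 3 now yields statements 1–3, once we know that $\sqrt n(\hat\beta_n-\beta_\star)\Rightarrow J$. Lemma 2 gives $E[f(Z_1,\theta_\star)]=0$. By the central limit theorem, it thus suffices to verify the usual full-sample expansion
$$\hat\beta_n-\beta_\star=K\psi_n(\theta_\star)+o_P(n^{-1/2}). \tag{11}$$

Let $\tilde C=E[\ddot\rho_0(\tilde u)XX']$ and $\tilde\ell=E[\ddot\rho_0(\tilde u)\tilde uX]$. Integrating $\nabla\psi_n$ along the segment from $\theta_\star$ to $\hat\theta_n$ and applying Lemma 2, we obtain
$$\psi_n(\theta_\star)=(D+o_P(1))(\hat\theta_n-\theta_\star),\qquad D=\frac1{\sigma_\star}\begin{pmatrix}C&\ell&0\\0&g&0\\0&\tilde\ell&\tilde C\end{pmatrix}. \tag{12}$$
The last block of the middle row vanishes because $E[\dot\rho_0(\tilde u)X]=0$. Note that $KD=(\mathrm{Id},0,0)$. If $\tilde C$ is nonsingular, then so is $D$, and $\hat\theta_n-\theta_\star=O_P(n^{-1/2})$. Multiplying (12) by $K$ gives (11). This completes the proof in the case reached by CST's argument, which inverts the full Jacobian.

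Their assumptions do not explicitly exclude a singular $\tilde C$, so we verify (11) in that case too. Only here do we use the following standard fact (van der Vaart, 1998, Example 19.7 and Lemma 19.24). If $h(z,b)$ is bounded and is Lipschitz in $b$ on a ball around $b_\star$, with a square-integrable Lipschitz constant, and if $b_n\to b_\star$ in probability, then the centered sample averages of $h$ at $b_n$ and at $b_\star$ differ by $o_P(n^{-1/2})$.

Let $q_n(b,\sigma)=n^{-1}\sum_i\rho_0((Y_i-X_i'b)/\sigma)-B$, and let $q(b,\sigma)$ be its mean. Minimality of $\hat\sigma_n$ and (B2) give $q_n(b,\hat\sigma_n)\ge0$ for every $b$, with equality at $\tilde\beta_n$. By Lemma 2, $q(b,\sigma_\star)\ge0=q(\tilde\beta_\star,\sigma_\star)$. The mean value theorem in $\sigma$ and Lemma 2 provide $\gamma_n$ and $\tilde\gamma_n$, both tending in probability to $g/\sigma_\star>0$, such that
$$\gamma_n(\hat\sigma_n-\sigma_\star)\le q_n(\tilde\beta_\star,\sigma_\star),$$
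$$\tilde\gamma_n(\hat\sigma_n-\sigma_\star)=q_n(\tilde\beta_n,\sigma_\star)\ge(q_n-q)(\tilde\beta_n,\sigma_\star)=q_n(\tilde\beta_\star,\sigma_\star)+o_P(n^{-1/2}).$$
The last equality is the quoted fact, with Lipschitz constant $\sqrt F/\sigma_\star$. Since $q_n(\tilde\beta_\star,\sigma_\star)=O_P(n^{-1/2})$, the two bounds give
$$\hat\sigma_n-\sigma_\star=(\sigma_\star/g)\,q_n(\tilde\beta_\star,\sigma_\star)+o_P(n^{-1/2}).$$
Substituting this into the first block row of (12) yields (11). ■

**Proof of Proposition 6.** There are finitely many subsamples, and the number of diverging observations in a random one is distributed as $X(n,m,p)$. Hence, for each sufficiently large $x$, eventually $P^*[T^*\le x]=P[X(n,m,p)<mb]$. It remains to note that $Q_t^*>x$ exactly when $P^*[T^*\le x]<t$. ■
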